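\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\df}{\mathrm{df}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A One-Twelfth Law for the Accuracy Floor of Smoothed\\ Penalized Quantile Regression in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
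\maketitle

\begin{abstract}
Smoothing the check loss opens penalized quantile regression to stochastic gradient methods, but a fixed smoothing width $\eps$ leaves an accuracy floor in the original objective. Liang and Wu bound this floor by $\eps/4$ for their distributed stochastic smoothing ADMM. We determine how far that bound can be lowered for convex penalties. Over all data sets the sharp value is $\eps/8$. For $N$ independent, possibly heterogeneous observations in fixed dimension, with bounded nondegenerate covariates and regular conditional densities, the expected floor is $\{\df+o(1)\}\,\eps/(12N)$. Here $\df$ is the expected number of observations interpolated by the unsmoothed fit, and the error is uniform in the penalty. Up to logarithmic factors the law holds for $N^{-1}\ll\eps\ll N^{-1/3}$. The lower restriction disappears when the covariate laws have a uniform component on a cube. For a nondegenerate lasso with $s$ active coefficients, $12N/\eps$ times the floor converges to $\chi^2_s$ whenever $N\eps\to\infty$ and $N\eps^3\to0$. Convolution with any other bounded, centered density supported on a compact interval obeys the same laws with its own constant. At a given Lipschitz constant of the derivative, Huber smoothing uniquely minimizes that constant.
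\end{abstract}

\noindent\textbf{Keywords:} Quantile regression; smoothing; stochastic ADMM; lower bound; degrees of freedom

\section{Introduction}\label{sec:intro}
Quantile regression fits a conditional quantile by minimizing the check loss \citep{koenker1978}. Large problems are often solved by rounding off the kink of this loss on an interval $[-\eps,\eps]$ and applying a gradient method. The width $\eps$ then sets a trade-off. The gradient has Lipschitz constant of order $1/\eps$, while the smoothed minimizer misses the optimal value of the original objective by an amount that further iterations cannot reduce. This amount is the \emph{accuracy floor}.

The usual estimate of the floor comes from uniform approximation of the loss \citep{nesterov2005}. \citet{liang2026} use it for their distributed stochastic smoothing alternating direction method of multipliers (DSS-ADMM), which is built on the function of \citet{huber1964}. After $K$ rounds, their bound on the expected original objective gap is $O(\log K/\sqrt K)+\eps/4$. In their first table, however, $\eps/4=0.02$, whereas DSS-ADMM and an exact linear program differ by about $10^{-4}$. Finite smoothing algorithms \citep{madsen1993,chen2007} describe the smoothed solution of a fixed data set once $\eps$ is below a data-dependent threshold. They do not give the size of the floor when many residuals lie in the smoothing interval.

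The statistical literature compares the smoothed estimator with a population coefficient \citep{horowitz1998,kaplan2017,tan2022}. The closest results are those of \citet{fernandes2021} and \citet{he2023}. The former show that smoothing lowers the asymptotic covariance by a multiple of $\eps$ times the inverse Hessian. The same proportionality between score variance and Hessian underlies our chi-square limit. The latter give a Bahadur representation whose remainder, in fixed dimension, contains a term of order $1/(N\sqrt\eps)$. The unsmoothed estimator has a remainder of order $N^{-3/4}$.

The floor depends on the difference of the two estimators, whose random part has order $\sqrt{\eps/N}$ when $N\eps\to\infty$. Subtracting Bahadur representations therefore identifies the floor only when $\eps\gg N^{-1/2}$. In that range our limit theorem is what those expansions predict. To our knowledge, neither the behavior below that range nor an expansion valid for all convex penalties has been obtained before.

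We prove three groups of results.
\begin{enumerate}
\item For every data set, the expected original objective gap of DSS-ADMM converges to the floor, and the largest possible floor is $\eps/8$. This part is elementary.
\item Our main result concerns regular random data in fixed dimension. For any convex penalty, the expected floor is $\{\df+o(1)\}\eps/(12N)$, where $\df$ is the expected number of interpolated observations. The densities, the quantile level, the heterogeneity and the penalty affect the leading term only through $\df$. Up to logarithms the range is $N^{-1}\ll\eps\ll N^{-1/3}$. For covariates with a uniform component it includes all smaller $\eps$.
\item For a nondegenerate lasso, we obtain a possibly noncentral chi-square approximation whenever $\eps\to0$ and $N\eps\to\infty$. We deduce the asymptotic lower bound $s/(24NL)$ on the expected floor of every smoother in our class whose derivative is $L$-Lipschitz. Huber smoothing attains it in the range of the main result.
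\end{enumerate}

Several ingredients have earlier sources. The interpolation count is the standard measure of degrees of freedom in quantile regression \citep{li2008}, and we express it by a covariance identity in the manner of \citet{efron2004}. Our exact formula for the residual distribution is a relative of the link between leave-one-out residuals and dual variables in \citet{gibbs2025}. Conditioning on the interpolated observations goes back to the finite-sample density of \citet{koenker1978}; see also \citet{knight2008} and \citet{portnoy2012}. The new step is to show that the mean distribution of the small residuals consists of a background that does not depend on the smoothing width, plus $\df$ copies of the smoothing kernel. The background cancels exactly from the floor.

The scope is limited in three ways. The dimension $p$ is fixed, the penalty is convex, and the floor refers to the training objective, so it says nothing about prediction error. Observations may have different laws at different workers, and no linear quantile model is assumed. Throughout, $\|\cdot\|$ is the Euclidean norm and a superscript $\star$ marks an optimal value.

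Section~\ref{sec:model} defines the smoothers and the floor, and Section~\ref{sec:dss} connects the floor to DSS-ADMM. Section~\ref{sec:main} states the main law, Section~\ref{sec:lasso} treats the lasso, and Section~\ref{sec:end} discusses the results. The proofs for random data are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Smoothed penalized quantile regression}\label{sec:model}
\subsection{Smoothing profiles}
Fix $\tau\in(0,1)$, and write $\psi_0(u)=\tau-\ind(u<0)$ and $\rho_0(u)=u\psi_0(u)$. A \emph{profile} is a Lipschitz distribution function $W$ with mean zero whose support is a subinterval of $[-1,1]$. For $t>0$ set
\[
\rho_t(u)=\int\rho_0(u-tv)\,dW(v),\qquad \psi_t(u)=\rho_t'(u)=\tau-1+W(u/t).
\]
The \emph{Huber profile}, $W(v)=(1+v)/2$ on $[-1,1]$, gives the surrogate of \citet{liang2026}. Define
\begin{equation}\label{eq:profile}
\omega(v)=W(v)-\ind(v\ge0),\qquad d(v)=\int_{-\infty}^v\omega(u)\,du,\qquad c_W=\frac12\int\omega(v)^2\,dv .
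\end{equation}
Then $0\le d\le1$, the function $d$ vanishes outside the interior of the support of $W$, and
\[
\rho_t(u)=\rho_0(u)+t\,d(u/t),\qquad \psi_t(u)=\psi_0(u)+\omega(u/t).
\]
The Huber profile has $c_W=1/12$.

\begin{lemma}[Extremal profile]\label{lem:profile}
If $\psi_\eps$ is $L$-Lipschitz, then $\eps c_W\ge1/(24L)$. Equality holds exactly when $\rho_\eps$ is the Huber surrogate of width $1/(2L)$.
\end{lemma}
\begin{proof}
Let $a=W(0)$. Then $|\omega(u/\eps)|$ is at least $(a-L|u|)_+$ for $u<0$, and at least $(1-a-Lu)_+$ for $u\ge0$. Hence
\[
2\eps c_W\ge\frac{a^3+(1-a)^3}{3L}\ge\frac1{12L}.
\]
Equality holds if and only if $a=1/2$ and both pointwise bounds are equalities.
\end{proof}

\subsection{Objective and accuracy floor}
Pool the observations of all workers as $(x_i,y_i)\in\R^p\times\R$, $i=1,\dots,N$. For a proper, closed, convex penalty $P$, let
\[
F_t(\theta)=\frac1N\sum_{i=1}^N\rho_t(y_i-x_i\T\theta)+P(\theta),\qquad F=F_0 .
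\]
We assume that $F$ and $F_\eps$ attain their minima, as they do for coercive penalties and for the weighted lasso. Let $\hat\theta_0$ and $\hat\theta_\eps$ be the minimizers of least norm. The accuracy floor is
\[
\Delta=F(\hat\theta_\eps)-F^\star\in[0,\eps].
\]
Every minimizer of $F_\eps$ gives the same value of $\Delta$. Indeed, each convex summand is affine on the segment between two minimizers. Each residual is therefore either constant on the segment or confined to a half-line on which $\rho_\eps=\rho_0$.

\section{The accuracy floor of DSS-ADMM}\label{sec:dss}
\begin{proposition}[Arbitrary data]\label{prop:det}
Let $W$ be the Huber profile.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Always $\Delta\le\eps/8$. For every $\tau$, $N$ and $\eps$, some lasso problem has $\Delta=\eps/8$.
\item If $\delta=F_\eps(z)-F_\eps^\star$ is finite, then $|F(z)-F^\star-\Delta-\delta|\le\sqrt{\eps\delta}$.
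\end{enumerate}
\end{proposition}
\begin{proof}
Let $r_i=y_i-x_i\T\hat\theta_\eps$ and $a_i=\psi_\eps(r_i)\in[\tau-1,\tau]$. By first-order optimality, $\hat\theta_\eps$ minimizes $N^{-1}\sum_ia_i(y_i-x_i\T\theta)+P(\theta)$, which is a minorant of $F$. Therefore
\begin{equation}\label{eq:dualgap}
\Delta\le\frac1N\sum_i\{\rho_0(r_i)-a_ir_i\}=\frac1N\sum_i\frac{|r_i|}2\Bigl(1-\frac{|r_i|}\eps\Bigr)_+\le\frac\eps8 .
\end{equation}
For $\tau\ge1/2$, take $p=1$, $x_i=1$, $y_i=\eps$ and $P(\theta)=(\tau-1/4)|\theta|$. Then $\hat\theta_0=\eps$, $\hat\theta_\eps=\eps/2$ and $\Delta=\eps/8$. Reflection handles $\tau<1/2$.

For (ii), let $r_i'=y_i-x_i\T z$ and $a_i'=\psi_\eps(r_i')$. The same optimality condition, together with the $1/(2\eps)$-smoothness of the convex function $\rho_\eps$, gives
\[
\delta\ge\frac1N\sum_i\{\rho_\eps(r_i')-\rho_\eps(r_i)-a_i(r_i'-r_i)\}\ge\frac\eps N\sum_i(a_i'-a_i)^2 .
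\]
Also $\rho_\eps-\rho_0=\eps(1/2-|\psi_\eps-\tau+1/2|)^2$ is an $\eps$-Lipschitz function of $\psi_\eps$. Thus
\[
|F(z)-F(\hat\theta_\eps)-\delta|\le\frac\eps N\sum_i|a_i'-a_i|\le\sqrt{\eps\delta}.\qedhere
\]
\end{proof}

Let $\E_{\rm alg}$ denote expectation over the mini-batches for a fixed data set. For fixed batch sizes and their step-size rule, \citet[Theorem~1 and Proposition~2]{liang2026} show that the weighted average $\bar z^K$ of DSS-ADMM satisfies
\[
\E_{\rm alg}F_\eps(\bar z^K)-F_\eps^\star\le\delta_K:=(C_0\log K+C_1)/\sqrt K
\]
for large $K$, with constants independent of $K$. Proposition~\ref{prop:det} and Jensen's inequality then give
\begin{equation}\label{eq:twosided}
\Delta-\sqrt{\eps\delta_K}\;\le\;\E_{\rm alg}F(\bar z^K)-F^\star\;\le\;\Delta+\delta_K+\sqrt{\eps\delta_K}.
\end{equation}
So $\Delta$ is exactly the limiting error of DSS-ADMM, and of any other convergent solver for the smoothed problem.

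\section{The one-twelfth law for convex penalties}\label{sec:main}
The data are now random. Define
\[
R(\theta)=\frac1N\sum_i\E\{\rho_0(y_i-x_i\T\theta)-\rho_0(y_i)\},\qquad
\df=\E\,\#\{i:y_i=x_i\T\hat\theta_0\}.
\]
The laws of the observations and the penalty may change with $N$, subject to the following conditions with a fixed constant $B\ge1$.

\begin{assumption}[Regular data]\label{ass:reg}
The pairs $(x_i,y_i)$ are independent, $\|x_i\|\le B$, and $N^{-1}\sum_i\E x_ix_i\T\succeq B^{-1}I_p$. Given $x_i=x$, the response $y_i$ has a $B$-Lipschitz density $f_i(\cdot\mid x)\le B$. The function $R+P$ has a minimizer $\theta^\circ$, and $f_i(y\mid x)\ge1/B$ whenever $|y-x\T\theta^\circ|\le1/B$.
\end{assumption}

\begin{assumption}[Uniform component]\label{ass:cont}
For at least $N/B$ indices $i$, the law of $x_i$ dominates $1/B$ times the uniform law on some axis-parallel cube of side $1/B$ in $\R^p$.
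\end{assumption}

Assumption~\ref{ass:reg} permits intercepts, discrete covariates and fixed designs. Assumption~\ref{ass:cont} excludes them and is used only for very small $\eps$.

\begin{theorem}[Expected accuracy floor]\label{thm:main}
Let Assumption~\ref{ass:reg} hold and let $N\ge3$. There is a constant $C$, depending only on $p$, $\tau$ and $B$, for which the following bounds hold for every profile $W$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $N^{-1}\le\eps\le N^{-1/3}$, then
\[
\Bigl|\frac N\eps\,\E\Delta-c_W\,\df\Bigr|\le C(\log N)^2\bigl\{(N\eps^3)^{1/2}+(N\eps)^{-1/4}\bigr\}.
\]
\item If Assumption~\ref{ass:cont} also holds, then for all $0<\eps\le N^{-1/3}$,
\[
\Bigl|\frac N\eps\,\E\Delta-c_W\,\df\Bigr|\le C(\log N)^2\bigl\{(N\eps^3)^{1/2}+N^{-1/12}\bigr\}.
\]
\end{enumerate}
In particular, Huber smoothing has $\E\Delta=\{\df+o(1)\}\,\eps/(12N)$ whenever an applicable right-hand side tends to zero.
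\end{theorem}

The theorem requires no smoothness of $P$, no strict complementarity and no uniqueness of the sample solution. It covers the lasso, elastic net, group lasso, fused lasso and convex constraints, including tuning levels at which the selected model remains random in the limit. Part (ii) also covers $\eps\asymp1/N$, where the smoothing interval typically contains only a bounded number of residuals and the objective is not approximately quadratic at the relevant scale.

The constant has a simple interpretation. The summand $|r|(1-|r|/\eps)/2$ in \eqref{eq:dualgap} has maximum $\eps/8$ and mean $\eps/12$ on $[-\eps,\eps]$. In the worst case every observation pays the maximum. On random data, the total is as if only the interpolated observations paid, each at the mean rate.

The factor $1/N$ also appears at a finite number of rounds.

\begin{proposition}[Transfer bound on random data]\label{prop:transfer}
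Let Assumption~\ref{ass:reg} hold, $N\ge3$ and $0<\eps\le N^{-1/3}$. With probability at least $1-N^{-4}$,
\[
F(z)-F^\star\le2\{F_\eps(z)-F_\eps^\star\}+\frac{C\eps\log N}N\qquad\text{for all }z,
\]
where $C$ depends only on $p$, $\tau$ and $B$. For the Huber profile, DSS-ADMM then satisfies $\E_{\rm alg}F(\bar z^K)-F^\star\le2\delta_K+C\eps\log N/N$.
\end{proposition}

\begin{remark}[A design condition is needed for very small widths]\label{rem:lattice}
Take $p=1$, $x_i=1$, standard normal $y_i$, $\tau=1/2$, $P=0$, odd $N$ and the Huber profile. Then $\df=1$, but $N\E\Delta/\eps\to0$ if $N\eps\to0$; see Appendix~\ref{app:cond}. Hence Assumption~\ref{ass:cont} cannot simply be deleted from Theorem~\ref{thm:main}(ii).
\end{remark}

\section{Limit law and lower bound for the lasso}\label{sec:lasso}
For the lasso we can describe the distribution of the floor and go beyond $\eps=N^{-1/3}$.

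\begin{assumption}[Nondegenerate lasso]\label{ass:lasso}
The penalty is $P(\theta)=\sum_j\lambda_j|\theta_j|$ with $\lambda_j\ge0$. If $\lambda_j>0$, then either $|\theta_j^\circ|\ge1/B$ or $|\partial_jR(\theta^\circ)|\le\lambda_j-1/B$. The active set $\cA=\{j:\theta_j^\circ\ne0\text{ or }\lambda_j=0\}$ has a fixed size $s\ge1$.
\end{assumption}

Unpenalized quantile regression is included, with $s=p$. Define
\begin{gather*}
H=\frac1N\sum_i\E\bigl\{f_i(x_i\T\theta^\circ\mid x_i)\,x_{i\cA}x_{i\cA}\T\bigr\},\qquad
\mu=-\frac1N\sum_i\E\Bigl\{x_{i\cA}\,\omega\Bigl(\frac{y_i-x_i\T\theta^\circ}\eps\Bigr)\Bigr\},\\
\gamma_N=\frac{N\,\mu\T H^{-1}\mu}{2c_W\eps}.
\end{gather*}
Since $\int\omega=0$ and the densities are Lipschitz, $\mu=O(\eps^2)$ and $\gamma_N=O(N\eps^3)$.

\begin{theorem}[Chi-square law]\label{thm:wilks}
Let Assumptions~\ref{ass:reg} and~\ref{ass:lasso} hold, and fix $W$. Then $\df\to s$ as $N\to\infty$. If $\eps\to0$ and $N\eps\to\infty$, then for every $u>0$,
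\[
\Prob\Bigl(\frac{N\Delta}{c_W\eps}\le u\Bigr)-\Prob\{\chi_s^2(\gamma_N)\le u\}\longrightarrow0,
\]
where $\chi^2_s(\gamma)$ has noncentrality parameter $\gamma$. In particular, for the Huber profile, $12N\Delta/\eps$ converges in distribution to $\chi^2_s$ if also $N\eps^3\to0$.
\end{theorem}

\begin{corollary}[Lower bound for every profile]\label{cor:lower}
Let Assumptions~\ref{ass:reg} and~\ref{ass:lasso} hold, fix $W$, and let $\eps\to0$. Suppose that $N\eps\to\infty$ or that Assumption~\ref{ass:cont} holds. If $L$ is the Lipschitz constant of $\psi_\eps$, then
\[
\liminf_{N\to\infty}\;NL\,\E\Delta\ge\frac s{24}.
\]
For the Huber profile, $NL\,\E\Delta\to s/24$ whenever an applicable bound in Theorem~\ref{thm:main} tends to zero.
\end{corollary}

By \eqref{eq:twosided}, this is a lower bound on the mean limiting error of DSS-ADMM. It holds for every data law that satisfies the assumptions, and not only for a least favorable one.

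\section{Discussion and conclusion}\label{sec:end}
The limiting error $\eps/4$ in the DSS-ADMM analysis can be lowered to $\eps/8$ on arbitrary data, and no further. On regular random data, in the range of Theorem~\ref{thm:main}, its mean is $\{\df+o(1)\}\eps/(12N)$. For the nondegenerate lasso, no other profile does asymptotically better at the same smoothness. When $\df$ is bounded away from zero and the width stays in this range, a prescribed mean floor permits a width about $3N/\df$ times larger than the bound $\eps/4$ suggests.

We have run no new experiments, but Table~1 of \citet{liang2026} allows a rough comparison. There $N=1500$ and $\eps=0.08$, and the linear program selects $15.2$ coefficients on average. Using this number for $\df$ predicts a floor of $6.8\times10^{-5}$. The reported objectives are $0.1637$ for full-batch DSS-ADMM and $0.1636$ for the linear program. The agreement is only illustrative: the entries are rounded, the covariates are unbounded, and $N\eps^3\approx0.77$ is not small.

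Our proofs do not track the dependence on $p$. They do not treat kernels of unbounded support or nonconvex penalties. For general convex penalties, the range $\eps\gtrsim N^{-1/3}$ also remains open.

\appendix
\section{Proofs for general convex penalties}\label{app:A}
Write $\ell=\log N$. Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $p$, $\tau$ and $B$. We may take $N$ large and $\eps\le1/(4B)$ small, because bounded $N$ is absorbed into $C$. Let $\Phi_i$ be the conditional distribution function of $y_i$ given $x_i$. The conditioning argument of $\Phi_i$ and $f_i$ is suppressed.

\subsection{Localization and stability}
Let $\Theta=\{\theta:\|\theta-\theta^\circ\|\le1/(4B^2)\}$ and $G_t=NF_t$. For $t\in[0,\eps]$ and $b\in\R^p$, \emph{problem $(t,b)$} is to minimize $G_t(\theta)-b\T\theta$ over $\Theta$. Denote its value by $V(t,b)$ and its least-norm solution by $\theta_t(b)$. Let $\theta_t^{(i)}(b)$ be the least-norm solution when the $i$th loss term is deleted. We use two facts from convex analysis.
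\begin{itemize}
\item \emph{Generic uniqueness.} The solution set is the subdifferential at $b$ of the finite convex function $-V(t,\cdot)$. It is therefore a singleton for almost every $b$. The same holds after a deletion.
\item \emph{Locality.} If two convex functions differ by a constant near $\theta$, then $\theta$ is the least-norm minimizer of one if and only if it is the least-norm minimizer of the other. This is because local and global minimality agree, both for the functions and for the norm on their solution sets.
\end{itemize}

Call observation $i$ \emph{high} if $y_i-x_i\T\theta^\circ>1/(2B)$, and \emph{low} if $y_i-x_i\T\theta^\circ<-1/(2B)$. Given $x_i$, each event has probability at least $1/(2B^2)$. On $\Theta$, and for every $t\le\eps$, a high observation has loss $\tau(y_i-x_i\T\theta)$ and a low one has loss $(\tau-1)(y_i-x_i\T\theta)$. Put
\begin{gather*}
\xi_i=\frac{\ind(i\text{ high})}{\Prob(i\text{ high}\mid x_i)}-\frac{\ind(i\text{ low})}{\Prob(i\text{ low}\mid x_i)},\qquad Z(\theta)=\sum_i\xi_i\Phi_i(x_i\T\theta),\\
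S_t(\theta)=-\sum_ix_i\psi_t(y_i-x_i\T\theta),\qquad\bar S_t=\E S_t,\qquad\Lambda=(N\eps\ell)^{1/2}+\ell+N\eps^2 .
\end{gather*}

\begin{lemma}[Uniform estimates]\label{lem:good}
There is an event $\cE$ with $\Prob(\cE)\ge1-N^{-4}$ on which, for all $\theta,\theta'\in\Theta$, $t\in[0,\eps]$ and $h\ge0$,
\begin{gather}
\#\{i:|y_i-x_i\T\theta|\le h\}\le C(Nh+\ell),\label{eq:slab}\\
\|S_t(\theta)-S_0(\theta)\|\le C\Lambda,\qquad
\|\nabla Z(\theta)\|+\|S_0(\theta^\circ)-\bar S_0(\theta^\circ)\|\le C\sqrt{N\ell},\label{eq:scores}\\
\langle S_t(\theta)-S_t(\theta'),\theta-\theta'\rangle\ge cN\|\theta-\theta'\|^2-C\ell\|\theta-\theta'\|.\label{eq:mono}
\end{gather}
On $\cE$, any solutions $\theta$ and $\theta'$ of problems $(t,b)$ and $(t',b')$, each with at most one term deleted, satisfy
\begin{equation}\label{eq:stab}
\|\theta-\theta'\|\le C\{\|b-b'\|+\ell+\Lambda\ind(t\ne t')\}/N .
\end{equation}
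Moreover, on $\cE$,
\begin{equation}\label{eq:cons}
\|\theta_0(0)-\theta^\circ\|\le C\{\|S_0(\theta^\circ)-\bar S_0(\theta^\circ)\|+\ell\}/N .
\end{equation}
\end{lemma}
\begin{proof}
For $w=(\theta,r)\in\Theta\times[-1,1]$, let $X(w)=\sum_ix_i\ind(y_i<x_i\T\theta+r)$. Take a $1/N$-net of this set with $O(N^{p+1})$ points. A slab $\{|y_i-x_i\T\theta-r|\le h\}$ has probability at most $2Bh$. Each coordinate of each summand of $X(w)-X(w')$ is bounded and has variance at most $C\|w-w'\|$. Bernstein's inequality and a union bound therefore give, with probability at least $1-N^{-4}/2$,
\begin{gather*}
\#\{i:|y_i-x_i\T\theta-r|\le h\}\le C(Nh+\ell),\\
\|(X-\E X)(w)-(X-\E X)(w')\|\le C\{(N\ell\|w-w'\|)^{1/2}+\ell\}
\end{gather*}
for all net points and all $h\in\{1/N,2/N,\dots,1\}$. Moving $w$ to the net changes only indicators in a slab of width $C/N$, and it changes $\E X$ by $O(1)$. Both bounds thus extend to all $w$, $w'$ and $h$. This proves \eqref{eq:slab}.

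The summands of $\nabla Z(\theta)=\sum_i\xi_if_i(x_i\T\theta)x_i$ are independent, centered, bounded and Lipschitz in $\theta$. Apply Hoeffding's inequality to this sum on the net, and to $S_0(\theta^\circ)$. This gives the second bound in \eqref{eq:scores} with probability at least $1-N^{-4}/2$.

Next, $S_t(\theta)=\int X(\theta,tv)\,dW(v)-\tau\sum_ix_i$. Since $W$ has mean zero and $f_i$ is Lipschitz, $\|\bar S_t-\bar S_0\|\le CNt^2$. On $\Theta$,
\[
\nabla\bar S_t(\theta)=\int\sum_i\E\{x_ix_i\T f_i(x_i\T\theta+tv)\}\,dW(v)\succeq NB^{-2}I_p .
\]
The increment bound for $X$ now gives the first part of \eqref{eq:scores}. With Young's inequality it also gives \eqref{eq:mono}.

Let $P_\Theta$ be $P$ plus the convex indicator of $\Theta$. A solution $\theta$ of problem $(t,b)$ satisfies $b-g\in N\partial P_\Theta(\theta)$ for some subgradient $g$ of the summed losses. By \eqref{eq:slab} with $h=0$, we have $\|g-S_t(\theta)\|\le C\ell$, even after one deletion. Monotonicity of $\partial P_\Theta$ gives
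\[
\langle g-g',\theta-\theta'\rangle\le\langle b-b',\theta-\theta'\rangle .
\]
Together with \eqref{eq:scores} and \eqref{eq:mono}, this proves \eqref{eq:stab}. The same argument with $-\bar S_0(\theta^\circ)\in N\partial P_\Theta(\theta^\circ)$ proves \eqref{eq:cons}.
\end{proof}

Define
\[
D(\theta)=\eps\sum_id\Bigl(\frac{y_i-x_i\T\theta}\eps\Bigr),\qquad
\Gamma(b)=V(\eps,b)-V(0,b)-D(\theta_\eps(b)).
\]
Then $G_\eps=G_0+D$, and $\Gamma(b)$ is the suboptimality of $\theta_\eps(b)$ in problem $(0,b)$. Hence
\begin{equation}\label{eq:Gbound}
0\le\Gamma(b)\le D(\theta_0(b))\le N\eps .
\end{equation}
On $\cE$, the function $D$ is $C\Lambda$-Lipschitz on $\Theta$, because $\nabla D=S_\eps-S_0$ almost everywhere.

By \eqref{eq:stab} and \eqref{eq:cons}, on $\cE$ all solutions of problems $(0,0)$ and $(\eps,0)$ are interior to $\Theta$. Their solution sets then coincide with the unrestricted ones. Thus $\theta_0(0)=\hat\theta_0$ and $\Gamma(0)=N\Delta$ on $\cE$, and
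\begin{equation}\label{eq:loc}
|\E\Gamma(0)-N\E\Delta|\le\eps N^{-3}.
\end{equation}

\subsection{Distribution of the small residuals}
\begin{lemma}[Covariance identity]\label{lem:cov}
For every $b$ and every $t\in[0,\eps]$,
\[
\E Z(\theta_t(b))=\sum_i\E\Bigl[\Phi_i\{x_i\T\theta_t^{(i)}(b+\tau x_i)\}-\Phi_i\{x_i\T\theta_t^{(i)}(b+(\tau-1)x_i)\}\Bigr].
\]
For $t=0$, this equals $\E\,\#\{i:y_i=x_i\T\theta_0(b)\}$. In particular, $|\E Z(\theta_0(0))-\df|\le N^{-3}$.
\end{lemma}
\begin{proof}
If $i$ is high, then $\theta_t(b)=\theta_t^{(i)}(b+\tau x_i)$, and the right-hand side does not involve $y_i$. The same holds for low observations with $\tau-1$ in place of $\tau$. Integrating out $y_i$ gives the identity.

Now let $t=0$. By locality, $y_i>x_i\T\theta_0(b)$ if and only if $y_i>x_i\T\theta_0^{(i)}(b+\tau x_i)$. Likewise, $y_i<x_i\T\theta_0(b)$ if and only if $y_i<x_i\T\theta_0^{(i)}(b+(\tau-1)x_i)$. Subtracting the two probabilities from one gives the $i$th summand. The last claim holds because $\theta_0(0)=\hat\theta_0$ on $\cE$.
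\end{proof}

We now add a small random linear term to the objective, and remove it later. Fix a $C^2$ probability density $q$ supported in the unit ball, and let $\sigma\ge\ell$. Let $\zeta$ be independent of the data, with density $q_\sigma(b)=\sigma^{-p}q(b/\sigma)$. Set
\[
r_i^t=y_i-x_i\T\theta_t(\zeta),\qquad
\Upsilon=\bigl(\eps+\sqrt{\ell/N}\bigr)(\Lambda+\sigma)+\sigma^{-1}.
\]

\begin{lemma}[Residual law]\label{lem:res}
There are numbers $j_t$ and a $C^1$ function $Q$, the latter independent of $t$, such that for all $t\in(0,\eps]$ and $|v|\le1$,
\[
\sum_i\Prob(r_i^t\le tv)=j_t+Q(tv)+\df\cdot W(v)+O(\Upsilon).
\]
\end{lemma}
\begin{proof}
For $a\in[\tau-1,\tau]$, put
\[
m_i(a)=x_i\T\theta_t^{(i)}(\zeta+ax_i),\qquad T(a)=\sum_i\E\Phi_i(m_i(a)).
\]
The complement of $\cE$ contributes $O(N^{-3})$ to each estimate below, and this is absorbed into $\Upsilon$.

\emph{Step 1: an exact formula.} Fix $r$, and let $a=\psi_t(r)$, $\hat a=\psi_t(r_i^t)$ and $r'=y_i-m_i(a)$. By first-order optimality, $\theta_t(\zeta)$ solves problem $(t,\zeta+\hat ax_i)$ with term $i$ deleted. Solutions are monotone in the linear term, so
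\[
(\hat a-a)(r'-r_i^t)\ge0 .
\]
If $\hat a=a$, generic uniqueness gives $r'=r_i^t$ almost surely. Since $\psi_t$ is nondecreasing, it follows that $r_i^t>r$ implies $r'\ge r_i^t$, and that $r_i^t\le r$ implies $r'\le r_i^t$. Thus $\{r_i^t\le r\}=\{r'\le r\}$ almost surely. As $m_i(a)$ does not involve $y_i$,
\begin{equation}\label{eq:exact}
\Prob(r_i^t\le tv)=\E\Phi_i\{tv+m_i(a)\},\qquad a=\tau-1+W(v).
\end{equation}

\emph{Step 2: separating the background.} Let $m_i^0=x_i\T\theta_0(0)$ and
\[
Q(r)=\sum_i\E\{\Phi_i(r+m_i^0)-\Phi_i(m_i^0)\}.
\]
Because $f_i$ is $B$-Lipschitz,
\[
|\Phi_i(r+m)-\Phi_i(m)-\Phi_i(r+m^0_i)+\Phi_i(m_i^0)|\le B|r|\,|m-m_i^0| .
\]
On $\cE$, \eqref{eq:stab} gives $|m_i(a)-m_i^0|\le C(\Lambda+\sigma)/N$. Summing \eqref{eq:exact} over $i$ yields
\[
\sum_i\Prob(r_i^t\le tv)=Q(tv)+T(\tau-1+W(v))+O\{\eps(\Lambda+\sigma)\}.
\]

\emph{Step 3: $T$ is nearly affine.} Let $h_i(b)=\Phi_i\{x_i\T\theta_t^{(i)}(b)\}$, so that
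\[
T(a)=\sum_i\E\int h_i(b)\,q_\sigma(b-ax_i)\,db .
\]
Differentiating the density twice and using $\int\nabla^2q_\sigma=0$ gives
\[
T''(a)=\sum_i\E\int\{h_i(b)-h_i(0)\}\,x_i\T\nabla^2q_\sigma(b-ax_i)\,x_i\,db .
\]
Only points with $\|b\|\le\sigma+B$ contribute. For these, \eqref{eq:stab} gives $|h_i(b)-h_i(0)|\le C\sigma/N$ on $\cE$. Since $\int\|\nabla^2q_\sigma\|\le C\sigma^{-2}$, we obtain $|T''|\le C/\sigma$. Therefore
\[
T(\tau-1+W(v))=T(\tau-1)+\{T(\tau)-T(\tau-1)\}W(v)+O(1/\sigma).
\]

\emph{Step 4: the slope.} Lemma~\ref{lem:cov}, averaged over $\zeta$, gives $T(\tau)-T(\tau-1)=\E Z(\theta_t(\zeta))$. On $\cE$, \eqref{eq:scores} and \eqref{eq:stab} give
\[
|Z(\theta_t(\zeta))-Z(\theta_0(0))|\le C\sqrt{\ell/N}\,(\Lambda+\sigma).
\]
The slope is therefore $\df+O(\Upsilon)$. The lemma follows with $j_t=T(\tau-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{The perturbed floor.} Define
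\[
e(v)=d(v)-v\omega(v)=\int_v^\infty u\,dW(u).
\]
Both $d$ and $e$ are absolutely continuous, vanish outside $(-1,1)$, and have total variation at most $2$. Since $\partial_t\rho_t(r)=e(r/t)$,
\begin{equation}\label{eq:cancel}
\int_0^\eps e(r/t)\,dt=\eps\,d(r/\eps)\qquad\text{for every }r .
\end{equation}
Away from zero, $dW=d\omega$. Integration by parts on each half-line therefore gives
\begin{equation}\label{eq:cW}
\int(e-d)\,dW=-\int v\,\omega(v)\,dW(v)=\frac12\int\omega^2=c_W .
\end{equation}

The function $V(\cdot,\zeta)$ is Lipschitz on $[0,\eps]$. At each $t>0$ it is touched from above by the differentiable function $t'\mapsto G_{t'}(\theta_t(\zeta))-\zeta\T\theta_t(\zeta)$. Hence $\partial_tV(t,\zeta)=\sum_ie(r_i^t/t)$ for almost every $t$, and
\begin{equation}\label{eq:env}
\Gamma(\zeta)=\int_0^\eps\sum_ie(r_i^t/t)\,dt-\eps\sum_id(r_i^\eps/\eps).
\end{equation}
For $\varphi\in\{d,e\}$ we have $\varphi(u)=-\int_{-1}^1\varphi'(v)\ind(u\le v)\,dv$. Lemma~\ref{lem:res} and integration by parts give
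\[
\E\sum_i\varphi(r_i^t/t)=\int\varphi(r/t)Q'(r)\,dr+\df\int\varphi\,dW+O(\Upsilon).
\]
Insert this into \eqref{eq:env}. The terms containing $Q$ cancel exactly by \eqref{eq:cancel}, and \eqref{eq:cW} leaves
\begin{equation}\label{eq:dithered}
\E\Gamma(\zeta)=\eps\{c_W\,\df+O(\Upsilon)\}.
\end{equation}
In view of \eqref{eq:loc}, it remains to compare $\E\Gamma(\zeta)$ with $\E\Gamma(0)$. Write $n=N\eps$.

\medskip
\emph{Part (i).} The vector $-\theta_t(b)$ is a supergradient of the concave function $V(t,\cdot)$, so
\[
V(t,b)-V(t,0)=-\int_0^1b\T\theta_t(ub)\,du .
\]
On $\cE$, \eqref{eq:stab} shows that the right-hand sides for $t=\eps$ and $t=0$ differ by at most $C\|b\|\Lambda/N$. It also gives
\[
|D(\theta_\eps(b))-D(\theta_\eps(0))|\le C\Lambda(\|b\|+\ell)/N .
\]
Using \eqref{eq:Gbound} off $\cE$, we obtain
\[
|\E\Gamma(\zeta)-\E\Gamma(0)|\le C\eps\,(\Lambda\sigma/n+N^{-3}).
\]
Choose $\sigma=\ell n^{1/4}$. The conditions $n\ge1$ and $N\eps^3\le1$ imply $\Lambda\le3\ell\sqrt n$ and $\sqrt\eps\le n^{-1/4}$. Hence
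\[
\frac{\Lambda\sigma}n\le3\ell^2n^{-1/4},\qquad
\Upsilon\le C\ell(N\eps^3)^{1/2}+C\ell^{3/2}n^{-1/4}.
\]
Together with \eqref{eq:loc} and \eqref{eq:dithered}, this proves (i).

\medskip
\emph{Part (ii).} For $n\ge N^{1/3}$ the claim follows from (i). Let $n<N^{1/3}$ and choose $\sigma=\ell N^{1/12}$. Then $\Lambda+\sigma\le C\ell N^{1/6}$, and so $\Upsilon\le CN^{-1/12}$.

We use a mixture decomposition, as in the splitting method of \citet{nummelin1978}. For each index in Assumption~\ref{ass:cont}, consider the law under which $x_i$ is uniform on its cube and $y_i$, given $x_i$, is conditioned to be high. The law of $(x_i,y_i)$ dominates $1/(2B^3)$ times this law. We may therefore mark these indices independently with probability $1/(2B^3)$, draw the marked observations from this law, and draw the others from the remainder. Except with probability $O(e^{-cN})$, at least $cN$ indices are marked.

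Condition on such a set of marks and on the unmarked observations. On $\Theta$, the marked observations contribute the same affine function to every $G_t$. Its linear part is $-U\T\theta$, where $U=\tau\sum_{i\text{ marked}}x_i$. Thus
\[
\Gamma(b)=\widetilde\Gamma(U+b)
\]
for a function $\widetilde\Gamma$ determined by the conditioning.

The coordinates of $U$ are independent sums of at least $cN$ uniform variables of equal width. Each has a unimodal density bounded by $C/\sqrt N$. Shifting a unimodal density by $h$ changes its law by at most $|h|$ times its maximum in total variation. The total variation distance between $U+\zeta$ and $U$ is therefore at most $C\sigma/\sqrt N$.

By \eqref{eq:slab} and \eqref{eq:Gbound}, on $\cE$ we have $\Gamma(b)\le\bar\Gamma:=C\eps(n+\ell)$ for all $b$. Apply the total variation bound to $\min(\widetilde\Gamma,\bar\Gamma)$, and use \eqref{eq:Gbound} off $\cE$. This gives
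\[
|\E\Gamma(\zeta)-\E\Gamma(0)|\le C\eps(n+\ell)\sigma/\sqrt N+2\eps N^{-3}\le C\eps\ell N^{-1/12}.
\]
Together with \eqref{eq:loc} and \eqref{eq:dithered}, this proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}
Work on $\cE$ and suppose $P(z)<\infty$. Put $J=G_0(z)-G_0(\hat\theta_0)$ and $\delta=F_\eps(z)-F_\eps^\star$. Then
\[
J\le N\delta+D(\hat\theta_0)-D(z).
\]
It suffices to show that $D(\hat\theta_0)-D(z)\le J/2+C\eps\ell$. If $N\eps\le\ell$, this follows from \eqref{eq:slab} and $D\ge0$.

Suppose that $N\eps>\ell$, so that $\Lambda^2\le CN\eps\ell$. Let $z\in\Theta$ and $h=\|z-\hat\theta_0\|$. Integrating \eqref{eq:mono} along the segment from $\hat\theta_0$ to $z$, and using the optimality condition at $\hat\theta_0$, gives $J\ge cNh^2-C\ell h$. Hence
\[
D(\hat\theta_0)-D(z)\le C\Lambda h\le J/2+C\Lambda^2/N\le J/2+C\eps\ell .
\]
If $z\notin\Theta$, apply the growth bound at the point where the segment leaves $\Theta$. Convexity then gives $J\ge cN\ge2N\eps\ge2D(\hat\theta_0)$.\qed

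\section{Proofs for the lasso}\label{app:B}
\subsection{Conditioning on the residual signs}\label{app:cond}
This subsection uses only Assumption~\ref{ass:reg}. Let $\hat\theta=\theta_0(0)$, $r_i=y_i-x_i\T\hat\theta$ and $I=\{i:r_i=0\}$. Because the responses have a joint conditional density, $|I|\le p$ almost surely. Let $\mathcal G$ be generated by all covariates, by $I$, by $(y_i)_{i\in I}$, and by the signs of all residuals. For $\theta\in\Theta$, define the uniformly bounded weights
\[
\kappa_i^+(\theta)=\frac{\ind(y_i>x_i\T\theta)}{1-\Phi_i(x_i\T\theta)},\qquad
\kappa_i^-(\theta)=\frac{\ind(y_i<x_i\T\theta)}{\Phi_i(x_i\T\theta)}.
\]
Both vanish at $\hat\theta$ for $i\in I$.

\begin{lemma}[Conditional residuals]\label{lem:cond}
The vector $\hat\theta$ is $\mathcal G$-measurable. Given $\mathcal G$, the residuals $r_i$, $i\notin I$, are independent, with densities $\kappa_i^\pm(\hat\theta)f_i(x_i\T\hat\theta+r)$ on $\{\pm r>0\}$. If deterministic functions $g_i(x,\theta)$ are bounded and Lipschitz in $\theta\in\Theta$, uniformly in $i$, $x$ and $N$, then for each sign
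\begin{equation}\label{eq:lln}
\sum_i\kappa_i^\pm(\hat\theta)\,g_i(x_i,\hat\theta)=\sum_i\E g_i(x_i,\theta^\circ)+O_\Prob(\sqrt N).
\end{equation}
\end{lemma}
\begin{proof}
Fix a set $I$ and a sign for each index outside it. Replace each loss outside $I$ by the linear branch with that sign, and let $\theta'$ be the least-norm minimizer over $\Theta$ of the resulting objective. It depends only on the covariates and on $(y_i)_{i\in I}$.

By locality, $\hat\theta$ has the specified residual pattern if and only if $\theta'$ has it, and in that case $\hat\theta=\theta'$. Given the covariates and $(y_i)_{i\in I}$, this event is either empty or a product of half-lines in the remaining responses. The first two claims follow.

By \eqref{eq:cons} and Chebyshev's inequality, $h:=\|\hat\theta-\theta^\circ\|=O_\Prob(N^{-1/2})$. Replacing $\hat\theta$ by $\theta^\circ$ changes the $i$th summand in \eqref{eq:lln} by at most
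\[
Ch+C\ind(|y_i-x_i\T\theta^\circ|\le Bh).
\]
By \eqref{eq:slab}, the total change is $O_\Prob(\sqrt N)$. At $\theta^\circ$ the summands are independent and bounded, and $\E\{\kappa_i^\pm(\theta^\circ)\mid x_i\}=1$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:lattice}]
Let $n'=\#\{i:0<|r_i|\le\eps\}$. Lemma~\ref{lem:cond} gives $\E n'\le CN\eps$. On $\cE$, the point $\hat\theta$ is the sample median. If $n'=0$, it also minimizes $F_\eps$, so $\Delta=0$. Otherwise \eqref{eq:Gbound} gives $N\Delta\le\eps(n'+1)\le2\eps n'$. Hence $N\E\Delta/\eps\le CN\eps+N^{-3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wilks}}
\emph{Active coordinates.} Let $\eps\to0$ and work on $\cE$. By Lemma~\ref{lem:good}, every solution of problem $(t,b)$ with $t\le\eps$ and $\|b\|\le\ell$ is within $o(1)$ of $\theta^\circ$. By \eqref{eq:slab} and \eqref{eq:scores}, every subgradient of the summed losses at such a point equals $N\nabla R(\theta^\circ)+o(N)$. Assumption~\ref{ass:lasso} then forces the coordinates outside $\cA$ to vanish. It also forces the penalized coordinates in $\cA$ to have the signs of $\theta^\circ$.

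\medskip
\emph{Degrees of freedom.} Take $\sigma=\ell$. Almost surely, $\theta_0(\zeta)$ is the unique solution of its problem. On $\cE$, the vectors $x_{i\cA}$ of its interpolated observations must then span $\R^s$. Otherwise the objective would be affine, and hence constant, on a short segment centered at the solution. Almost surely, no vector supported on $\cA$ interpolates more than $s$ observations. The count is therefore exactly $s$ on $\cE$. Lemma~\ref{lem:cov}, \eqref{eq:scores} and \eqref{eq:stab} now give
\[
\df=\E Z(\theta_0(\zeta))+O(\ell^{3/2}N^{-1/2})=s+o(1).
\]

\medskip
\emph{Local objectives.} Now let $N\eps\to\infty$. By the first paragraph, on $\cE$ the solutions and the floor are unchanged if we restrict $\theta$ to the coordinates in $\cA$ and replace $P$ by the linear function $\sum_{j\in\cA}\lambda_j\sign(\theta_j^\circ)\theta_j$. This penalty has the same $\theta^\circ$, so Lemmas~\ref{lem:good} and~\ref{lem:cond} apply to it. We make this replacement and write $x_i$ for $x_{i\cA}$, while still conditioning on the full covariates.

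It suffices to treat subsequences along which $H$ tends to a positive definite matrix and $\sqrt{N/\eps}\,\mu$ either converges or diverges in norm. Put $\eta=\sqrt{\eps/N}$, so that $\eta/\eps=(N\eps)^{-1/2}\to0$. For $t\in\{0,\eps\}$ and $u\in\R^s$, define
\begin{gather*}
U_t(u)=\frac{G_t(\hat\theta+\eta u)-G_t(\hat\theta)}\eps,\qquad
Y=-\frac1{\sqrt{N\eps}}\sum_{i\notin I}x_i\,\omega(r_i/\eps),\\
\beta_t(r,h)=\rho_t(r-h)-\rho_t(r)+h\psi_t(r)=\int_0^h\{\psi_t(r)-\psi_t(r-v)\}\,dv .
\end{gather*}
On $\cE$, optimality of $\hat\theta$ gives $N\nabla P=\sum_ia_ix_i$, with $|a_i|\le1$ and with $a_i=\psi_0(r_i)$ for $i\notin I$. The indices in $I$ contribute $O(\eta/\eps)$ to $U_t(u)$. Hence, for fixed $u$,
\begin{equation}\label{eq:U}
U_t(u)=\ind(t=\eps)\,Y\T u+\frac1\eps\sum_{i\notin I}\beta_t(r_i,\eta x_i\T u)+o_\Prob(1).
\end{equation}

The function $\beta_t(\cdot,h)$ takes values in $[0,|h|]$, vanishes for $|r|>t+|h|$, and has integral $h^2/2$. Apply \eqref{eq:lln} with
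\[
g_i(x,\theta)=\eta^{-2}\int_{\pm r>0}\beta_t(r,\eta x\T u)\,f_i(x\T\theta+r)\,dr
\]
and add the two signs. This shows that the second term on the right of \eqref{eq:U} has conditional mean $u\T Hu/2+o_\Prob(1)$ given $\mathcal G$. Its conditional variance is at most $O(\eta/\eps)$ times that mean. Consequently,
\begin{equation}\label{eq:quad}
U_0(u)=\tfrac12u\T Hu+o_\Prob(1),\qquad U_\eps(u)-Y\T u=\tfrac12u\T Hu+o_\Prob(1).
\end{equation}
Random convex functions that converge pointwise in probability to a finite deterministic function do so uniformly on compact sets \citep{pollard1991}. So \eqref{eq:quad} holds uniformly on compact sets.

\medskip
\emph{The score.} Given $\mathcal G$, the summands of $Y$ are independent and bounded by $B/\sqrt{N\eps}$, which tends to zero. Applying \eqref{eq:lln} with $g_i(x,\theta)=x\int_{\pm v>0}\omega(v)f_i(x\T\theta+\eps v)\,dv$ gives
\[
\E(Y\mid\mathcal G)=\sqrt{N/\eps}\,\mu+O_\Prob(\sqrt\eps).
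\]
Next apply it with $g_i(x,\theta)=xx\T\int_{\pm v>0}\omega(v)^2f_i(x\T\theta+\eps v)\,dv$. The squared conditional means of the summands total $O(\eps)$, so
\[
\operatorname{Var}(Y\mid\mathcal G)=2c_WH+o_\Prob(1).
\]
By Lindeberg's theorem, applied conditionally, $Y-\sqrt{N/\eps}\,\mu$ is asymptotically normal with mean zero and covariance $2c_WH$.

\medskip
\emph{Conclusion.} On $\cE$, the vector $\hat u=(\hat\theta_\eps-\hat\theta)/\eta$ minimizes $U_\eps$, and $N\Delta/\eps=U_0(\hat u)$.

Suppose first that $\sqrt{N/\eps}\,\mu$ converges. Then $Y=O_\Prob(1)$, and \eqref{eq:quad} and convexity give $\hat u=-H^{-1}Y+o_\Prob(1)$. Thus
\[
\frac{N\Delta}{c_W\eps}=Y\T(2c_WH)^{-1}Y+o_\Prob(1),
\]
which converges in distribution to $\chi_s^2(\lim\gamma_N)$.

In the other case $\gamma_N\to\infty$, and $\|Y\|\to\infty$ in probability. By \eqref{eq:quad} and convexity, the gradient of $U_\eps(u)-Y\T u$ is $O_\Prob(1)$ on every fixed ball. Hence $\|\hat u\|\to\infty$ in probability. Since $U_0$ is convex and minimal at zero, $U_0(\hat u)\ge\min_{\|u\|=m}U_0(u)$ whenever $\|\hat u\|\ge m$. Using \eqref{eq:quad} and then letting $m$ grow shows that $U_0(\hat u)\to\infty$ in probability. Both probabilities in the theorem then tend to zero.\qed

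\subsection{Proof of Corollary~\ref{cor:lower}}
Every subsequence has a further subsequence on which $N\eps$ is bounded or tends to infinity. In the first case Assumption~\ref{ass:cont} is in force, and Theorem~\ref{thm:main}(ii) with $\df\to s$ gives $N\E\Delta/\eps\to c_Ws$.

In the second case we use that $\chi_s^2(\gamma_N)$ is stochastically at least $\chi_s^2$. Theorem~\ref{thm:wilks} and Fatou's lemma give
\[
\liminf\frac{N\E\Delta}{c_W\eps}\ge\int_0^\infty\Prob(\chi_s^2>u)\,du=s .
\]
By Lemma~\ref{lem:profile}, $L\eps c_W\ge1/24$, which proves the lower bound. For the Huber profile $L\eps c_W=1/24$, and Theorem~\ref{thm:main} gives the stated limit.\qed

\begin{thebibliography}{99}
\bibitem[Chen(2007)]{chen2007} Chen, C., 2007. A finite smoothing algorithm for quantile regression. \emph{J. Comput. Graph. Statist.} 16, 136--164.

\bibitem[Efron(2004)]{efron2004} Efron, B., 2004. The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99, 619--632.

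\bibitem[Fernandes et~al.(2021)]{fernandes2021} Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.} 39, 338--357.

\bibitem[Gibbs et~al.(2025)]{gibbs2025} Gibbs, I., Cherian, J.J., Cand\`es, E.J., 2025. Correcting the coverage bias of quantile regression. arXiv:2511.00820.

\bibitem[He et~al.(2023)]{he2023} He, X., Pan, X., Tan, K.M., Zhou, W.-X., 2023. Smoothed quantile regression with large-scale inference. \emph{J. Econometrics} 232, 367--388.

\bibitem[Horowitz(1998)]{horowitz1998} Horowitz, J.L., 1998. Bootstrap methods for median regression models. \emph{Econometrica} 66, 1327--1351.

\bibitem[Huber(1964)]{huber1964} Huber, P.J., 1964. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

\bibitem[Kaplan and Sun(2017)]{kaplan2017} Kaplan, D.M., Sun, Y., 2017. Smoothed estimating equations for instrumental variables quantile regression. \emph{Econometric Theory} 33, 105--157.

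\bibitem[Knight(2008)]{knight2008} Knight, K., 2008. Asymptotics of the regression quantile basic solution under misspecification. \emph{Appl. Math.} 53, 223--234.

\bibitem[Koenker and Bassett(1978)]{koenker1978} Koenker, R., Bassett, G., 1978. Regression quantiles. \emph{Econometrica} 46, 33--50.

\bibitem[Li and Zhu(2008)]{li2008} Li, Y., Zhu, J., 2008. $L_1$-norm quantile regression. \emph{J. Comput. Graph. Statist.} 17, 163--185.

\bibitem[Liang and Wu(2026)]{liang2026} Liang, R., Wu, X., 2026. Distributed stochastic smoothing ADMM for penalized quantile regression. arXiv:2608.09220.

\bibitem[Madsen and Nielsen(1993)]{madsen1993} Madsen, K., Nielsen, H.B., 1993. A finite smoothing algorithm for linear $\ell_1$ estimation. \emph{SIAM J. Optim.} 3, 223--235.

\bibitem[Nesterov(2005)]{nesterov2005} Nesterov, Y., 2005. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 127--152.

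\bibitem[Nummelin(1978)]{nummelin1978} Nummelin, E., 1978. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.

\bibitem[Pollard(1991)]{pollard1991} Pollard, D., 1991. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Portnoy(2012)]{portnoy2012} Portnoy, S., 2012. Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.

\bibitem[Tan et~al.(2022)]{tan2022} Tan, K.M., Wang, L., Zhou, W.-X., 2022. High-dimensional quantile regression: convolution smoothing and concave regularization. \emph{J. R. Stat. Soc. Ser. B} 84, 205--233.
\end{thebibliography}

\end{document}
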